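# Transferring Information Gain from a Quantum Measurement to a Rank-One Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Renes, and Wilde showed that simulating a quantum measurement with shared randomness costs as many bits as its information gain. We determine how many bits one use of a measurement $\mathcal M$ saves in the asymptotic simulation of a rank-one measurement $\mathcal N$. Dimensions and outcome sets are finite, and the parties have shared randomness but no entanglement or feedback. The answer is a formula involving a single use of $\mathcal M$. It lies between the classical capacity and the information gain of $\mathcal M$, and it exceeds the capacity only if the two measurements satisfy an exact algebraic relation. The formula decides when compression followed by channel coding converts $\mathcal M$ into $\mathcal N$ optimally. This gives the optimal conversion rate for every $\mathcal M$ with an invertible effect, and for almost every rank-one $\mathcal M$ with at least $2d$ outcomes in dimension $d$. The rate is discontinuous. We also prove a rigidity theorem for a class containing all 2-designs and all non-projective rank-one qubit measurements: the only rank-one measurements reversibly interconvertible with a member of this class are its tensor powers, up to a unitary.

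## I. Introduction

A measuring device is a communication channel, with a quantum system entering at one end and a classical record leaving at the other. Classical channels are easy to compare. Given shared randomness, each simulates any other at the ratio of their capacities [1], so a single number describes a channel in the limit of many uses. Bennett *et al.* asked how many numbers are needed for quantum channels, and how efficiently one channel simulates another under various kinds of assistance [2]. For measurements assisted by shared randomness, the question is the following:

> *How many uses of one quantum measurement does it take to do the work of another?*

Two quantities are known to bear on this. The first is the information gain, which goes back to Groenewold [3] and Winter [4]:
$$I(\mathcal M)=\max_\rho I(X:R).\tag{1}$$
Here $X$ is the outcome and $R$ purifies the input $\rho$. Berta, Renes, and Wilde proved that $I(\mathcal M)$ is the number of bits per use needed to simulate $\mathcal M$ on arbitrary inputs [5]. The second is the classical capacity, or informational power [6–8]:
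$$\chi(\mathcal M)=\max_{\{p_u,\rho_u\}}I(U:X).\tag{2}$$
It counts the bits per use that can be sent through $\mathcal M$.

Let $r(\mathcal M\to\mathcal N)$ be the largest number of uses of $\mathcal N$ that can be simulated per use of $\mathcal M$. One can always compress $\mathcal N$ to bits and send these through $\mathcal M$, and no simulation increases (1) or (2). Hence
$$\frac{\chi(\mathcal M)}{I(\mathcal N)}\le r(\mathcal M\to\mathcal N)\le\min\left\{\frac{I(\mathcal M)}{I(\mathcal N)},\frac{\chi(\mathcal M)}{\chi(\mathcal N)}\right\}.\tag{3}$$
For classical channels the two sides agree. For measurements in dimension $d$ they can differ by a factor larger than $\log d$. Free entanglement closes the gap, since it raises the capacity to $I(\mathcal M)$ [1, 8]. Without entanglement, the surplus $I(\mathcal M)-\chi(\mathcal M)$ cannot carry messages, but it might still be passed on to another measurement.

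To our knowledge, no bounds on the rate beyond (3) were known in general. Single-copy conversions are studied in [9, 10]. The use of several imperfect detectors to imitate a good one is treated in [11–13], where Linden and Skrzypczyk obtain a positive rate by block coding [12]. Conversion under the restricted operations of coherence theory is considered in [14]. The closest complete solution is due to Delsol *et al.* [15], who build on Kuperberg [16] to find all conversion rates between idempotent channels. Idempotent measurements are equivalent to noiseless classical channels, so the gap in (3) does not arise for them.

Our aim is to determine which part of the information gain can be passed on when the target has rank-one effects. Such targets are the most fine-grained measurements: every measurement is a coarse-graining of one of them.

## II. Summary of Results

Throughout, dimensions and outcome sets are finite, and the simulation error must vanish in diamond norm. Shared randomness is free and there is no entanglement. Except in Theorem 14, the sender does not see the outcomes of $\mathcal M$, and the target $\mathcal N$ is rank-one.

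We define the *value* $v(\mathcal M\to\mathcal N)$ as the number of bits that each use of $\mathcal M$ can save in a simulation of $\mathcal N$. Our main result, Theorem 6, states that for every $\mathcal M$ the value equals
$$I_{\mathcal N}(\mathcal M)=\sup_{\{p_u,\rho_u\}}\Big[I(U:X)+\sum_u p_uH(\rho_u)\Big].\tag{4}$$
The supremum runs over finite ensembles of *matched* states. A state is matched if it has a purification which every outcome of $\mathcal M$ collapses onto a tensor product of measurement directions of $\mathcal N$. All pure states are matched. Thus (4) is the capacity formula (2) with a bonus for matched mixed states. We call it the *transferable information gain*.

Theorem 10 then shows that the lower bound in (3) is tight if and only if $I_{\mathcal N}(\mathcal M)=\chi(\mathcal M)$. This holds if $\mathcal M$ has an invertible effect. It also holds for almost every rank-one $\mathcal M$ with at least $2d$ outcomes in dimension $d$. In these cases none of the surplus can be transferred, and
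$$r(\mathcal M\to\mathcal N)=\chi(\mathcal M)/I(\mathcal N).$$

For example, measuring a qubit in one of two random Pauli bases simulates a measurement in one of three at rate $1$. The optimal rate in the opposite direction is $1/3$, although both measurements have information gain $1$.

Theorem 12 concerns reversible conversions. It applies to rank-one measurements that we call *prime*, which include all 2-designs and all non-projective rank-one qubit measurements. A prime $\mathcal M$ is reversibly interconvertible with a rank-one $\mathcal N$ exactly when $\mathcal N$ is unitarily equivalent to a tensor power of $\mathcal M$. Among rank-one qubit measurements, then, asymptotic equivalence is just unitary equivalence.

Finally, Theorem 14 gives a converse bound for sources with an invertible effect that allows adaptive protocols and arbitrary targets. When $I_{\mathcal N}(\mathcal M)>\chi(\mathcal M)$, we determine the value exactly but in general only bound the conversion rate.

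Our converse examines one use of $\mathcal M$ conditioned on the outcomes of all the others, as in Han's inequalities [17]. Its key ingredient is a stability lemma that holds uniformly in the number of target systems. Our protocol combines the compression theorem of [5] with hybrid analog–digital coding [18], and the term "matched" is borrowed from uncoded transmission [19]. A precedent for a rate that depends on exact algebraic structure is blind compression [20].

Section III fixes notation and Section IV develops the properties of matched operators. Section V proves the main results. Section VI contains the adaptive bound and examples, and Section VII lists open questions. Cited tools and auxiliary lemmas are in the appendices.

## III. Preliminaries

**Measurements.** Logarithms have base two, $\pi_A$ is the maximally mixed state on $A$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The source $\mathcal M$ acts on $A$ and has nonzero effects $\{M_x\}_{x\in X}$. We write $\mathcal M(\rho)$ for its outcome distribution. The target $\mathcal N$ acts on $B$ and has effects $\{N_y\}_{y\in Y}$.

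**Rank-One Measurements.** We call $\mathcal N$ rank-one if $|B|\ge2$ and
$$N_y=|B|\,\nu_y\,\psi_y,\qquad \psi_y=|\psi_y\rangle\langle\psi_y|,$$
for unit vectors $|\psi_y\rangle$ and a distribution $\nu>0$. Then $I(\mathcal N)=\log|B|$. Proportional effects can be merged and split again by classical processing, so we assume that the *rays* $\psi_y$ are distinct. For a string $y\in Y^l$ we put $|\psi_y\rangle=\bigotimes_j|\psi_{y_j}\rangle$. When $\mathcal M$ is rank-one, we write $M_x=|A|\,\mu_x\,\varphi_x$ with the same conventions.

**Entropies.** For a state $\omega_{XZ}$ that is classical on $X$ and a distribution $q>0$ on $X$, let
$$F_q(\omega)=D(\omega_{XZ}\|q_X\otimes\omega_Z)=I(X:Z)_\omega+D(\omega_X\|q).$$
This equals $-H(X|Z)_\omega-\sum_x\omega_X(x)\log q(x)$. It is therefore convex in $\omega$ and lies between $0$ and $-\log\min_xq(x)$. By the Alicki–Fannes inequality [21] it is uniformly continuous in trace norm, with a modulus that does not depend on $Z$.

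For a state $\rho$ on $A$, and for a channel $\mathcal C$ with input $B$, we also define
$$G_q(\rho)=H(\rho)+D(\mathcal M(\rho)\|q),\qquad J(\mathcal N,\mathcal C)=\sum_y\nu_y\,D\big(\mathcal C(\psi_y)\,\|\,\mathcal C(\pi_B)\big).$$
Note that $J(\mathcal N,\mathrm{id})=\log|B|$.

## IV. Matched Operators

This section concerns a single use of $\mathcal M$. The target $\mathcal N$ is rank-one.

**Definition 1 (Matched Operators).** Let $l\ge0$, and let $K:B^{\otimes l}\to A$ be normalized, meaning $\operatorname{tr}[K^\dagger K]=1$. With $R=B^{\otimes l}$, set
$$\rho_K=KK^\dagger,\qquad\omega^K_{XR}=\sum_x|x\rangle\langle x|\otimes K^\dagger M_xK,$$
$$\Delta(K)=1-\sum_x\max_{y\in Y^l}\langle\psi_y|K^\dagger M_xK|\psi_y\rangle.$$
We call $K$ and $\rho_K$ *matched* if $\Delta(K)=0$, that is, if every $K^\dagger M_xK$ is a multiple of some $\psi_y$. A *padding* of $K$ is obtained from $K\otimes\langle\psi_y|$, for any string $y$, by permuting tensor factors.

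Up to a transposition of $R$, the state $\omega^K$ results from measuring a purification of $\rho_K$. Padding leaves $\rho_K$ unchanged and appends a fixed product state to $R$. The case $l=0$ shows that pure states are matched. For matched $K$ we have $I(X:R)=H(\rho_K)$, so the bracket in (4) equals $I(X:UR)$. Consequently
$$\chi(\mathcal M)\le I_{\mathcal N}(\mathcal M)\le I(\mathcal M).$$

**Lemma 2.** *We have $I_{\mathcal N}(\mathcal M)=\inf_{q>0}\sup_{\rho\ \mathrm{matched}}G_q(\rho)$.*

*Proof.* Let $\Sigma$ be the closed convex hull of the pairs $\big(\mathcal M(\rho),\,H(\rho)-H(\mathcal M(\rho))\big)$ with $\rho$ matched. This set is compact. The function $s-\sum_xp(x)\log q(x)$ is affine in $(p,s)\in\Sigma$, and convex and continuous in $q>0$. By Sion's minimax theorem, the right-hand side equals $\max_{\Sigma}[s+H(p)]$, which is (4). ∎

The next lemma says that a nearly matched operator is close to a combination of exactly matched ones. The number of tensor factors may grow without bound.

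**Lemma 3 (Stability).** *Let $K_t:B^{\otimes m_t}\to A$ be normalized, with $\Delta(K_t)\to0$. Then there are matched operators $K^1,\dots,K^s$, a distribution $(p_a)>0$, and paddings $K^a_t$ of $K^a$ such that, along a subsequence,*
$$\rho_{K_t}\to\sum_ap_a\rho_{K^a},\qquad\Big\|\omega^{K_t}-\sum_ap_a\,\omega^{K^a_t}\Big\|_1\to0.$$
*Moreover, the distributions $\mathcal M(\rho_{K^a})$ have disjoint supports.*

*Proof.* Let the strings $y_t(x)$ attain the maxima in $\Delta(K_t)$, and abbreviate $\psi_{t,x}=\psi_{y_t(x)}$. Then
$$\sum_x\big\|M_x^{1/2}K_t(1-\psi_{t,x})\big\|_2^2=\Delta(K_t)\to0.\tag{5}$$
Pass to a subsequence along which each vector $M_xK_t|\psi_{t,x}\rangle$ converges to some $|\alpha_x\rangle\in A$. Since $K_t=\sum_xM_xK_t$, equation (5) gives
$$\Big\|K_t-\sum_x|\alpha_x\rangle\langle\psi_{t,x}|\Big\|_2\to0.$$

We may also assume that the Hamming distance between $y_t(x)$ and $y_t(x')$ is, for each pair $x,x'$, either constant or divergent. Bounded distance is then an equivalence relation on $X$. Call its classes $X_a$.

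The strings of one class differ in a bounded number of positions. Along a further subsequence, their restrictions to those positions do not depend on $t$. Hence
$$L^a_t=\sum_{x\in X_a}|\alpha_x\rangle\langle\psi_{t,x}|$$
is a padding of an operator $L^a$ that does not depend on $t$.

Distinct rays of $\mathcal N$ have overlap bounded away from one. Thus $\langle\psi_{t,x}|\psi_{t,x'}\rangle\to0$ when $x$ and $x'$ lie in different classes. For $x\in X_a$ it follows that
$$\big\|M_x^{1/2}K_t(1-\psi_{t,x})\big\|_2^2=\big\|M_x^{1/2}L^a_t(1-\psi_{t,x})\big\|_2^2+\sum_{b\ne a}\big\|M_x^{1/2}L^b_t\big\|_2^2+o(1).$$
The norms on the right do not depend on $t$, so by (5) they are zero. This means that $M_xL^b=0$ for $x\notin X_b$, and that $L^{a\dagger}M_xL^a$ is a multiple of a product ray for $x\in X_a$.

Discard the vanishing $L^a$, and write the others as $L^a=\sqrt{p_a}\,K^a$ with $K^a$ normalized. For $a\ne b$ we have $L^a_tL^{b\dagger}_t\to0$ and $L^{a\dagger}_tM_xL^b_t=0$. These relations give the two limits, and the trace of the first gives $\sum_ap_a=1$. ∎

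For many measurements it suffices to consider $l\le1$.

**Lemma 4.** *Let $\mathcal M$ be rank-one, and suppose that the vectors $|\varphi_x\rangle^{\otimes2}$ span the symmetric subspace of $A\otimes A$. If a linear map $L:A\to H_1\otimes H_2$ sends every $|\varphi_x\rangle$ to a product vector or to zero, then its range lies in $|\alpha\rangle\otimes H_2$ or in $H_1\otimes|\alpha\rangle$ for some vector $|\alpha\rangle$. In particular, every matched operator is a padding of one with $l\le1$.*

*Proof.* View $L|\varphi\rangle$ as a matrix. Its $2\times2$ minors are quadratic forms in $|\varphi\rangle$ that vanish at every $|\varphi_x\rangle$, so they vanish identically. The range thus consists of product vectors. Any two of them share a factor, since otherwise their sum would be entangled. If two non-parallel ones share a given factor, every other one must share that same factor.

For the last claim, apply this to $L=K^\dagger$ and to the cut between one tensor factor and the rest. ∎

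The hypothesis holds for every 2-design, by which we mean a rank-one measurement with $\sum_x\mu_x\varphi_x^{\otimes2}$ proportional to the symmetric projector. It also holds for every rank-one qubit measurement with at least three outcomes.

## V. Measurement Conversion

**Definition 5 (Measurement Conversion).** In an $(n,m,c,\varepsilon)$ simulation, Alice and Bob share a random variable $\Lambda$. Depending on $\Lambda$, Alice applies an instrument from $B^{\otimes m}$ to $A^{\otimes n}$ with a $c$-bit outcome $W$. Bob receives $W$ and the outcomes $X^n$ of $\mathcal M^{\otimes n}$, and he outputs $Y^m=f(\Lambda,W,X^n)$. The resulting channel $\mathcal P$ must satisfy
$$\|\mathcal P-\mathcal N^{\otimes m}\|_\diamond\le\varepsilon.$$
A pair $(r,C)$ is *achievable* if there are simulations with $n\to\infty$, $m/n\to r$, $c/n\to C$, and $\varepsilon\to0$. We define
$$r(\mathcal M\to\mathcal N)=\sup\{r:(r,0)\text{ is achievable}\},$$
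$$v(\mathcal M\to\mathcal N)=\sup\{r\,I(\mathcal N)-C:(r,C)\text{ is achievable}\}.$$

Bob's private randomness is included in $\Lambda$. By a diagonal argument the set of achievable pairs is closed. If $\chi(\mathcal M)>0$, then $o(n)$ bits can be sent with $o(n)$ further uses of $\mathcal M$, so demanding $c=0$ does not change the rate.

### A. The Value of a Measurement

**Theorem 6.** *For every measurement $\mathcal M$ and every rank-one measurement $\mathcal N$,*
$$v(\mathcal M\to\mathcal N)=I_{\mathcal N}(\mathcal M).$$

The two inequalities are Propositions 8 and 9. We begin by extracting a nearly matched operator from any simulation. The channel $\mathcal C$ in the next lemma will be needed in Section V C.

**Lemma 7.** *Let $\mathcal N$ be rank-one. For every $(n,m,c,\varepsilon)$ simulation there is a random normalized operator $K:B^{\otimes m}\to A$ with $\mathbb E\,\Delta(K)\le\varepsilon$ and the following property. For all channels $\mathcal C$ with input $B$ and all $q>0$,*
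$$m\,J(\mathcal N,\mathcal C)\le c+n\,\mathbb E\,F_q\big((\mathrm{id}\otimes\mathcal C^{\otimes m})(\omega^K)\big)+O(\varepsilon m+1).$$
*The implied constant depends only on $|Y|$.*

*Proof.* Let $L_{\lambda,w,e}$ be Kraus operators for Alice's instrument, and put $M_{x^n}=\bigotimes_iM_{x_i}$. On a maximally entangled input, and with the reference $R$ transposed, the protocol produces
$$\omega=|B|^{-m}\sum_{\lambda,w,x^n}p_\lambda\,|\lambda,w,x^n\rangle\langle\lambda,w,x^n|\otimes\sum_eL_{\lambda,w,e}^\dagger M_{x^n}L_{\lambda,w,e}.\tag{6}$$
The transposition preserves trace distances between classical-quantum states. Hence $\omega_{Y^mR}$ is $\varepsilon$-close to $\big(\sum_y\nu_y|y\rangle\langle y|\otimes\psi_y\big)^{\otimes m}$.

Let $Z$ be the output of $\mathcal C^{\otimes m}$ on $R$. Let $U_i=(\Lambda,W,X_{-i})$, where $X_{-i}$ denotes all outcomes except $X_i$. By continuity, data processing, and the independence of $\Lambda$ and $R$,
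$$\begin{aligned}m\,J(\mathcal N,\mathcal C)-O(\varepsilon m+1)&\le I(\Lambda WX^n:Z)\\&\le c+\sum_iI(X_i:Z\,|\,\Lambda WX_{<i})\\&\le c+\sum_iI(X_i:ZU_i).\end{aligned}\tag{7}$$

Fix $i$ and decompose $M_{x_{-i}}=\sum_s|\beta_s\rangle\langle\beta_s|$. Consider the operators
$$\sqrt{p_\lambda|B|^{-m}}\;\big(\langle\beta_s|\otimes1_{A_i}\big)L_{\lambda,w,e},$$
indexed by $(\lambda,w,x_{-i},e,s)$. Their squared Hilbert–Schmidt norms sum to one. Draw one of them with these probabilities and normalize it to obtain $K_i$.

By (6), the state of $X_iR$ given $U_i$ is the conditional expectation of $\omega^{K_i}$. Convexity of $F_q$ gives
$$I(X_i:ZU_i)\le\mathbb E\,F_q\big((\mathrm{id}\otimes\mathcal C^{\otimes m})(\omega^{K_i})\big).$$
Inserting Bob's output strings into the definition of $\Delta$ shows that $1-\mathbb E\,\Delta(K_i)$ is at least the probability that $R$ passes the test $\psi_{Y^m}$. That probability is at least $1-\varepsilon$. Now take $K=K_i$ with $i$ uniformly random. ∎

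**Proposition 8 (Converse).** *If $\mathcal N$ is rank-one and $(r,C)$ is achievable, then $r\log|B|-C\le I_{\mathcal N}(\mathcal M)$.*

*Proof.* Fix $q>0$, and let $\Phi$ be the supremum of $G_q$ over matched states. We claim that for each $\gamma>0$ there is a $\delta>0$, independent of $m$, such that $\Delta(K)\le\delta$ implies $G_q(\rho_K)\le\Phi+\gamma$.

Otherwise Lemma 3 yields a state $\rho=\sum_ap_a\rho_a$ with $G_q(\rho)\ge\Phi+\gamma$, where the $\rho_a$ are matched and the $\mathcal M(\rho_a)$ have disjoint supports. But then
$$H(\rho)\le H(p)+\sum_ap_aH(\rho_a),\qquad D(\mathcal M(\rho)\|q)=\sum_ap_aD(\mathcal M(\rho_a)\|q)-H(p).$$
Adding these gives $G_q(\rho)\le\Phi$, a contradiction.

Now apply Lemma 7 with $\mathcal C=\mathrm{id}$. We have $F_q(\omega^K)\le G_q(\rho_K)$, because $I(X:R)\le H(R)=H(\rho_K)$. Since $G_q$ is bounded and $\mathbb E\,\Delta(K)\to0$, the claim and Markov's inequality give $r\log|B|\le C+\Phi$. Lemma 2 completes the proof. ∎

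**Proposition 9 (Achievability).** *If $\mathcal N$ is rank-one, then $v(\mathcal M\to\mathcal N)\ge I_{\mathcal N}(\mathcal M)$.*

*Proof.* Alice will pass a small fraction of her inputs through matched operators and measure the rest. Leaving systems unmeasured lowers her information gain, which accounts for the entropy term in (4). She then feeds these systems into $\mathcal M$, in an order that encodes part of her message. This accounts for the term $I(U:X)$.

Fix a finite ensemble of matched states $\rho_u=K_uK_u^\dagger$ with $p_u>0$. Put
$$p(x|u)=\operatorname{tr}[M_x\rho_u],\qquad p(x)=\sum_up_u\,p(x|u),\qquad h=\sum_up_uH(\rho_u).$$
After padding to a common $l\ge1$ and replacing $\mathcal N$ by $\mathcal N^{\otimes l}$, we may assume that $l=1$. Then $K_u^\dagger M_xK_u=p(x|u)\,\psi_{g(u,x)}$ for some function $g$.

We choose, in this order, a tolerance $\eta\in(0,1)$, a small $\kappa>0$, a large block size $b$, and a number of blocks $k\to\infty$. Let $a=1/\min_y\nu_y$ and assume $2a^2\kappa\le\eta$. Constants in $O(\eta)$ do not depend on $\kappa$, $b$, or $k$.

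*Step 1: The instrument.* Define $t(u,x|y)=\kappa p_u\,p(x|u)/\nu_y$ if $g(u,x)=y$, and $t(u,x|y)=0$ otherwise. Then
$$\kappa|B|\,p_u\,K_u^\dagger M_xK_u=\sum_yt(u,x|y)\,N_y.\tag{8}$$
Let $\mathcal J$ be the instrument with two kinds of outcome:

- outcome $u$, with Kraus operator $\sqrt{\kappa|B|p_u}\,K_u$ and an output system $A$;
- outcome $y$, with effect $\big(1-\sum_{u,x}t(u,x|y)\big)N_y$ and no output system.

By (8), applying $\mathcal J$ and then measuring the output systems with $\mathcal M$ has an equivalent description, valid for every input. Each system is measured with $\mathcal N$. Each position with outcome $y$ then independently receives the *mark* $(u,x)$ with probability $t(u,x|y)$. A position is marked with probability at most $a\kappa$, and a mark determines $y$ through $g$.

Call a block of $b$ positions *good* if, for every $y$, the number of unmarked positions with outcome $y$ is within $\eta\nu_yb$ of $\nu_yb$. Otherwise call it *bad*. The outcomes of $\mathcal J^{\otimes b}$ decide which case holds. Let $\mathcal J_b$ be the instrument that applies $\mathcal J^{\otimes b}$ and, if the block is bad, also measures the output systems with $\mathcal M$ and appends the results to its outcome.

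*Step 2: Its information gain.* We claim that, for small $\kappa$ and then large $b$,
$$I(\mathcal J_b)\le b\,\big[\log|B|-\kappa(h-\eta)\big].\tag{9}$$
Let $\tau$ be any input, and let $S=D(\tau\|\pi_B^{\otimes b})=b\log|B|-H(\tau)$. The information gain on $\tau$ is at most $H(\tau)$, so we may assume that $S\le\kappa hb$.

On the input $\pi_B^{\otimes b}$, Hoeffding's inequality shows that the block is bad with probability at most $2^{-\gamma b}$ for large $b$. Here $\gamma>0$ depends only on $\eta$ and $\nu$. By data processing,
$$\Pr\nolimits_\tau[\mathrm{bad}]\le\frac{S+1}{\gamma b}\le\frac{\kappa h}{\gamma}+o(1)\qquad(b\to\infty).$$
Uniformly in the input, there are more than $2a\kappa b$ marks with probability $o(1)$. Given the outcomes of $\mathcal J^{\otimes b}$, the appended results therefore have entropy at most
$$\big(2a\kappa^2h/\gamma+o(1)\big)\,b\log|X|.\tag{10}$$

Let $\bar\tau$ be the average single-system marginal of $\tau$, so that $D(\bar\tau\|\pi_B)\le\kappa h$. By Lemma 16, the outcomes of $\mathcal J^{\otimes b}$ have mutual information with the reference at most $b\,[H(\bar\tau)-\kappa\,h(\bar\tau)]$, where
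$$h(\sigma)=|B|\sum_up_u\operatorname{tr}[K_u\sigma K_u^\dagger]\;H\!\left(\frac{K_u\sigma K_u^\dagger}{\operatorname{tr}[K_u\sigma K_u^\dagger]}\right).$$
Here we used that the outcomes $y$ leave the reference pure. The function $h(\cdot)$ does not depend on $\kappa$, is continuous at $\pi_B$, and satisfies $h(\pi_B)=h$. Adding (10) proves (9).

*Step 3: Statistics of the marks.* Call a block *regular* if it is bad, or if it is good and the number of marks $(u,x)$ is within $3\eta\kappa b$ of $\kappa b\,p_u\,p(x|u)$ for all $u,x$.

Fix the outcomes of $\mathcal N$ on a block, and let $b_y$ be the number of occurrences of $y$. With probability $1-o(1)$, uniformly in these outcomes, there are at most $2a\kappa b$ marks and each mark count is within $\eta\kappa b$ of its mean. If the block is also good, then
$$|b_y-\nu_yb|\le\eta\nu_yb+2a\kappa b\le2\eta\nu_yb,$$
and so it is regular. We fix $b$ such that a block is irregular with probability at most $\eta\kappa/2$.

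Now take $m=kb$ inputs. Given the outcomes of $\mathcal N^{\otimes m}$, the blocks are marked independently. With probability tending to one, uniformly in the input, at most $\eta\kappa k$ blocks are irregular. In that case the number $n_{u,x}$ of marks $(u,x)$ in good blocks satisfies
$$|n_{u,x}-\theta\kappa m\,p_u\,p(x|u)|\le4\eta\kappa m,\tag{11}$$
where $\theta\in[0,1]$ is the fraction of blocks that are good and regular.

*Step 4: The protocol.* Alice and Bob simulate $\mathcal J_b^{\otimes k}$ by Proposition 15. By (9), a message of $m\log|B|-\kappa m(h-\eta)+o(m)$ bits suffices. Put
$$n=\big\lceil\big(1+5\eta|X|/\min\nolimits_up_u\big)\,\kappa m\big\rceil.$$
Using fresh shared randomness, they draw $2^{c_0}$ codewords $u^n$ with independent letters distributed as $p_u$. The number $c_0$ is fixed below. The first $c_0$ bits of the message select a codeword, and Alice sends the remaining bits directly.

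Alice feeds her output systems of type $u$, in order, into the uses of $\mathcal M$ at which the codeword has the letter $u$. She fills the remaining such uses with fresh copies of $\rho_u$.

The simulation of $\mathcal J_b^{\otimes k}$ changes the law of the marks by $o(1)$, and the selected codeword is independent of the marks. By (11) and the law of large numbers, the following hold with probability tending to one, uniformly in the input:

- all output systems find a place;
- each pair $(u,x)$ occurs $n\,p_u\,p(x|u)+O(\eta)n$ times among the pairs $(u_i,x_i)$;
- no pair with $p(x|u)=0$ occurs.

Hence there is a constant $c_1$, independent of $\eta$, such that with probability tending to one
$$\prod_i\frac{p(x_i|u_i)}{p(x_i)}\ge2^{n(I(U:X)-c_1\eta)}.\tag{12}$$
Every other codeword is independent of $x^n$, and for it the product has mean one. It thus satisfies (12) with probability at most $2^{-n(I(U:X)-c_1\eta)}$. Bob can therefore identify the codeword when
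$$c_0=\big\lfloor n\max\{0,\,I(U:X)-(c_1+1)\eta\}\big\rfloor.$$
For small $\kappa$ this is less than the message length.

Bob now knows the whole message, and hence the outcomes of $\mathcal J_b^{\otimes k}$. He also knows which $x_i$ belongs to which marked position, so he can output $g(u,x)$ there.

*Step 5: Error and cost.* Suppose that Bob were simply handed the message and the outcomes of $\mathcal M$ on all output systems. By Step 1 and Proposition 15, this would simulate $\mathcal N^{\otimes m}$ with vanishing error. The actual protocol gives the same output except on a classical event whose probability vanishes uniformly in the input. Its diamond-norm error therefore vanishes too. Finally,
$$m\log|B|-c=\kappa m(h-\eta)+c_0-o(m)=n\,\big[h+I(U:X)-O(\eta)\big].$$
Letting $\eta\to0$ and optimizing the ensemble proves the claim. ∎

### B. Conversion Rates

Every rank-one measurement has the form $M_x=S^{-1/2}|v_x\rangle\langle v_x|S^{-1/2}$ with $S=\sum_x|v_x\rangle\langle v_x|$. Below, "almost every" refers to Lebesgue measure on the tuples $(v_x)\in A^{|X|}$.

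**Theorem 10.** *Let $\mathcal N$ be rank-one. Then for every measurement $\mathcal M$,*
$$\frac{\chi(\mathcal M)}{\log|B|}\le r(\mathcal M\to\mathcal N)\le\frac{I_{\mathcal N}(\mathcal M)}{\log|B|}.$$
*The first inequality is an equality if and only if $I_{\mathcal N}(\mathcal M)=\chi(\mathcal M)$. This is the case*

1. *if $\mathcal M$ has an invertible effect;*
2. *for almost every rank-one $\mathcal M$ with $|X|\ge2|A|$.*

*Proof.* The lower bound is (3), and the upper bound is Proposition 8. They coincide if $I_{\mathcal N}(\mathcal M)=\chi(\mathcal M)$.

Suppose that $I_{\mathcal N}(\mathcal M)>\chi:=\chi(\mathcal M)$. Then $\chi>0$, since otherwise $\mathcal M$ is constant and $I(\mathcal M)=0$. By Proposition 9, some achievable pair satisfies $r\log|B|>C+\chi$. Send the classical bits through further uses of $\mathcal M$ with a channel code. This achieves every rate below $r/(1+C/\chi)$, a number larger than $\chi/\log|B|$.

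For the two special cases we show that all matched states are pure. In case 1, if $M_x$ is invertible and $K^\dagger M_xK$ has rank one, then so does $K$.

In case 2, put $d=|A|$ and suppose that $K$ is matched and has rank $s\ge2$. Then $L=K^\dagger S^{-1/2}$ has rank $s$, and $L|v_x\rangle\in\mathbb C|\psi_{y(x)}\rangle$ for some strings $y(x)$. By changing $y(x)$ where $L|v_x\rangle=0$, we may assume that the vectors $|\psi_{y(x)}\rangle$ span the range $E$ of $L$.

There are countably many choices of $l$ and $y(\cdot)$, so fix one. Up to scale, the surjections $L:A\to E$ form a manifold of complex dimension $ds-1$. For each such $L$, every $v_x$ is confined to a subspace of dimension $d-s+1$. The exceptional tuples thus lie in a smooth image of a manifold of complex dimension
$$ds-1+|X|(d-s+1).$$
This is less than $|X|d$, because $|X|(s-1)\ge2d(s-1)\ge ds$. Hence they form a null set. ∎

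### C. Reversible Conversions

**Definition 11 (Prime Measurements).** A rank-one measurement $\mathcal M$ is *irreducible* if its rays cannot be divided into two nonempty, mutually orthogonal sets. It is *prime* if, whenever an isometry $V:A\to H_1\otimes H_2$ maps all $|\varphi_x\rangle$ to product vectors, one of the two factors is the same ray for all $x$.

Every measurement satisfying the hypothesis of Lemma 4 is prime. Prime measurements are irreducible, since otherwise $V$ could record the set to which $\varphi_x$ belongs.

**Theorem 12.** *Let $\mathcal M$ be prime and let $\mathcal N$ be rank-one. Then*
$$r(\mathcal M\to\mathcal N)\cdot r(\mathcal N\to\mathcal M)=1$$
*if and only if $\mathcal N$ equals $\mathcal M^{\otimes k}$ for some $k\ge1$, up to a unitary and a relabeling of outcomes.*

Call a conversion between rank-one measurements *lossless* if $r(\mathcal M\to\mathcal N)=\log|A|/\log|B|$. An *embedding* of $\mathcal M$ into $\mathcal N$ is an isometry $V:A\to B^{\otimes l}$ that maps every ray $\varphi_x$ to some $\psi_y$ with $y\in Y^l$. We also write $V$ for the channel $V(\cdot)V^\dagger$.

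**Proposition 13.** *Let $\mathcal M$ be irreducible, let $\mathcal N$ be rank-one, and suppose that $\mathcal M\to\mathcal N$ is lossless. Then an embedding of $\mathcal M$ into $\mathcal N$ exists. For all channels $\mathcal C_1,\dots,\mathcal C_s$ with input $B$,*
$$\frac{\log|A|}{\log|B|}\sum_jJ(\mathcal N,\mathcal C_j)\le\sup_V\sum_jJ\big(\mathcal M,\mathcal C_j^{\otimes l}\circ V\big),\tag{13}$$
*where the supremum runs over all embeddings.*

*Proof.* Apply Lemma 7 with $q=\mu$ to a sequence of simulations attaining the lossless rate. For $\mathcal C=\mathrm{id}$ it gives $\liminf\mathbb E\,G_\mu(\rho_K)\ge\log|A|$. By Lemma 18 and compactness, $\rho_K\to\pi_A$ in probability. Also $\Delta(K)\to0$ in probability.

Since $F_\mu$ is bounded, we can select realizations $K_t$ with $\Delta(K_t)\to0$ and $\rho_{K_t}\to\pi_A$ such that
$$\liminf_t\sum_jF_\mu\big((\mathrm{id}\otimes\mathcal C_j^{\otimes m_t})(\omega^{K_t})\big)\ge\frac{\log|A|}{\log|B|}\sum_jJ(\mathcal N,\mathcal C_j).\tag{14}$$
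Lemma 3 gives $\pi_A=\sum_ap_a\rho_{K^a}$ with disjoint outcome supports. The operator $p_1\rho_{K^1}$ then has eigenvalue $1/|A|$ on $|\varphi_x\rangle$ for $x$ in the first support, and eigenvalue $0$ on every other $|\varphi_x\rangle$. By irreducibility there is only one term.

Thus $V=\sqrt{|A|}\,K^{1\dagger}$ is an isometry, and it is an embedding because $K^1$ is matched. Along the subsequence, uniform continuity of $F_\mu$ shows that the sum on the left of (14) tends to $\sum_jJ(\mathcal M,\mathcal C_j^{\otimes l}\circ V)$. ∎

*Proof of Theorem 12.* By (3), the product of the rates is at most one, with equality exactly when both conversions are lossless. This clearly holds for tensor powers. Suppose now that both conversions are lossless.

We delete from every embedding the tensor factors on which the ray is constant. This does not affect (13). Since $\mathcal M$ is prime, each embedding $V'$ of $\mathcal M$ into $\mathcal N$ then has $l=1$.

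*The measurement $\mathcal N$ is irreducible.* Otherwise, let $\mathcal C$ measure which of the two orthogonal sets of rays is present. Then $J(\mathcal N,\mathcal C)>0$. Every $V'$ maps all rays of the irreducible measurement $\mathcal M$ into one set, so $J(\mathcal M,\mathcal C\circ V')=0$. This contradicts (13). Proposition 13 therefore applies in both directions.

*Every embedding $V:B\to A^{\otimes k}$ of $\mathcal N$ into $\mathcal M$ is unitary.* Let $\mathcal C_j$ apply $V$ and keep the $j$th factor, and put $\sigma_j=\mathcal C_j(\pi_B)$. Then $J(\mathcal N,\mathcal C_j)=H(\sigma_j)>0$.

For every $V'$, primality shows that $VV'$ is non-constant on only one factor. Hence $\sum_jJ(\mathcal M,\mathcal C_j\circ V')=\log|A|$, and (13) gives
$$\sum_jH(\sigma_j)\le\log|B|=H(V\pi_BV^\dagger).$$
Subadditivity is thus tight, so $V\pi_BV^\dagger=\bigotimes_j\sigma_j$.

Next apply (13) to $\mathcal C_j$ alone. It shows that some $VV'$ is non-constant on factor $j$. The range of this $VV'$ is the whole $j$th copy of $A$, tensored with a fixed vector. Hence $\sigma_j$ has full rank. It follows that $V$ is unitary and $|B|=|A|^k$.

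*The weights agree.* Each such $V$ carries $\nu$ injectively to a distribution $\nu^V$ on $X^k$, with marginals $\nu^V_j$. Only finitely many distributions arise in this way. Put $f_{\mathcal C}(x)=D(\mathcal C(\varphi_x)\|\mathcal C(\pi_A))$. For the conversion $\mathcal N\to\mathcal M$, inequality (13) reads
$$\sum_x\mu_xf_{\mathcal C}(x)\le\max_V\frac1k\sum_{j,x}\nu^V_j(x)f_{\mathcal C}(x).$$
By Lemma 19, the same inequality holds for every real function on $X$. The separating hyperplane theorem gives $\mu=\sum_Vw_V\frac1k\sum_j\nu_j^V$ for some distribution $w$. Therefore
$$H(\mu)\ge\sum_Vw_V\frac1k\sum_jH(\nu_j^V)\ge\frac{H(\nu)}k\ge H(\mu),$$
where the last step is Lemma 20.

Equality holds throughout. For any $V$ with $w_V>0$, the marginals of $\nu^V$ are thus independent and equal to $\mu$. This $V$ carries $\mathcal N$ to $\mathcal M^{\otimes k}$. ∎

## VI. Extensions and Applications

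*a. Adaptive Protocols and Noisy Targets.* Call a simulation *adaptive* if Alice sees each outcome of $\mathcal M$ before preparing the next input, and sends $W$ at the end. This is the natural model for a detector in her own laboratory. Let $e=\sum_x\lambda_{\min}(M_x)$, which is positive exactly when $\mathcal M$ has an invertible effect.

**Theorem 14.** *Let $e>0$, and let $\mathcal N$ be any measurement. If $(r,C)$ is achievable by adaptive simulations, then every state $\rho$ on $B$ satisfies*
$$r\,\Big[H(\rho)-\frac1eH(R|Y)\Big]\le C+\chi(\mathcal M),$$
*where $H(R|Y)$ is evaluated after $\mathcal N$ acts on a purification of $\rho$.*

*Proof.* Run the protocol on $m$ copies of the purification. Let $R^m$ be the reference and $T=(\Lambda,X^n,W)$. Then
$$mH(\rho)\le H(R^m|T)+c+\sum_iI(X_i:R^m|\Lambda X_{<i}),\tag{15}$$
and $H(R^m|T)\le H(R^m|Y^m)\le mH(R|Y)+o(n)$. If $e=1$, the sum in (15) vanishes and we are done.

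Otherwise write $M_x=(1-e)\tilde M_x+\lambda_{\min}(M_x)1$, and realize the $i$th use as follows. A hidden flag $E_i$ equals $1$ with probability $e$. If $E_i=0$, the outcome comes from $\tilde{\mathcal M}$. If $E_i=1$, it is drawn independently of the input $A_i$, while a third party measures $A_i$ with $\tilde{\mathcal M}$ and obtains $\tilde X_i$. We let $\tilde X_i$ be constant when $E_i=0$.

With $U_i=(T,E_{-i},\tilde X_{<i})$, the chain rule gives
$$H(R^m|T)\ge I(\tilde X^n:R^m|TE^n)=e\sum_iI(\tilde X_i:R^m|U_i,E_i=1).\tag{16}$$
Conditioned on $E_i=1$, the variable $U_i$ is generated without touching $A_i$. This defines a state on $U_iA_iR^m$. Its marginal on $\Lambda X_{<i}A_iR^m$ is the state of the protocol just before the $i$th use.

Apply $\mathcal M$ to $A_i$ in this state and call the outcome $X$. Data processing and convexity give
$$I(X_i:R^m|\Lambda X_{<i})\le I(X:U_i)+I(X:R^m|U_i)\le\chi(\mathcal M)+(1-e)\,I(\tilde X_i:R^m|U_i,E_i=1).$$
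Together with (15) and (16), this yields $mH(\rho)\le c+n\chi(\mathcal M)+H(R^m|T)/e$. ∎

For rank-one targets, case 1 of Theorem 10 thus remains valid for adaptive protocols. For a fixed source with $e>0$, the bound also changes continuously when noise is added to the target.

*b. Qubits.* Let both measurements be rank-one on a qubit, with $|X|\ge3$. By Lemma 4, a matched mixed state comes from an invertible $2\times2$ matrix that maps the rays of $\mathcal M$ into those of $\mathcal N$. This is a Möbius transformation of the Bloch sphere. Hence $r(\mathcal M\to\mathcal N)=\chi(\mathcal M)$ whenever $|X|>|Y|$. The same holds whenever four rays of $\mathcal M$ have a cross-ratio that does not occur among the rays of $\mathcal N$.

The measurement in three random Pauli bases has six rays, and $\chi=1/3$ by the uncertainty relation of [22]. The two-basis measurement has four rays. This gives the rate $1/3$ stated in Section II. A shared random Clifford rotation achieves rate $1$ in the other direction.

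The value can lie strictly between $\chi$ and $I$. Put $\zeta=e^{2\pi i/3}$. Let $\mathcal M$ be the trine, with rays $(1,\zeta^j)/\sqrt2$. Let $\mathcal N$ be the tetrahedral measurement, with rays $(1,0)$ and $(1,\sqrt2\,\zeta^j)/\sqrt3$.

Up to padding and unitary symmetries of the two measurements, the only matched operator of rank two is $K=\operatorname{diag}(1,\sqrt2)/\sqrt3$. Its outcome distribution is uniform. For uniform $q$, pure states satisfy $G_q\le\log(3/2)=\chi(\mathcal M)$. Lemma 2 therefore gives
$$v(\mathcal M\to\mathcal N)=\log3-\tfrac23\approx0.918,$$
whereas $\chi(\mathcal M)\approx0.585$ and $I(\mathcal M)=1$.

*c. Discontinuity.* Let $\mathcal N$ be a 2-design in dimension $d$. It has at least $d^2\ge2d$ outcomes. Every outcome distribution $p$ satisfies
$$D(p\|\nu)\le\log\sum_y\frac{p(y)^2}{\nu_y}\le\log\frac{2d}{d+1},$$
so $\chi(\mathcal N)<1$. Clearly $r(\mathcal N\to\mathcal N)=1$. Yet by Theorem 10 and the continuity of $\chi$, almost every sufficiently small rank-one perturbation of $\mathcal N$ simulates $\mathcal N$ at a rate below $1/\log d$.

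The same bound holds for a copy of $\mathcal N$ that reports a loss with a fixed positive probability, however small. By Theorem 14, adaptivity does not help in that case.

*d. Number of Parameters.* Modulo unitaries, the rank-one qubit measurements with $k\ge3$ outcomes form a family of dimension $3k-7$. By Theorem 12, no two of its members are reversibly interconvertible. With shared randomness as the only assistance, the number of parameters asked about in [2] is thus unbounded, even for measurements on one qubit.

## VII. Conclusion

The information gain is the cost of simulating a measurement. We have shown that the amount recoverable from it, in simulating a rank-one measurement with shared randomness, is the quantity (4). For sources with an invertible effect, and for generic rank-one sources with at least $2d$ outcomes, this amount is just the classical capacity. For a prime measurement, the only reversibly equivalent rank-one measurements are its tensor powers.

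Several questions remain open. We do not know the conversion rate in general when $I_{\mathcal N}(\mathcal M)>\chi(\mathcal M)$, for instance from the trine to the tetrahedron. We have no formula for targets of higher rank, and we have not proved a strong converse. It would also be interesting to determine how much adaptivity helps when $\mathcal M$ has no invertible effect, since Lemma 7 relies on the uses of $\mathcal M$ being parallel.

## Appendix A: Compression and Entropies

**Proposition 15** ([5], Section V A and the paragraph on instrument compression in Section VI). *Let $\mathcal J$ be a finite-dimensional instrument with finitely many outcomes, and let $I(\mathcal J)$ be the information gain of its measurement. Given sufficient shared randomness, $\mathcal J^{\otimes k}$ can be simulated with $kI(\mathcal J)+o(k)$ bits of communication and vanishing diamond-norm error. Both parties obtain the outcomes, and Alice obtains the quantum outputs.*

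Outcomes without an output system are covered by attaching a fixed pure state.

**Lemma 16** ([1, 23]). *Let $I(\mathcal E,\tau)$ be the mutual information between the output of a channel $\mathcal E$ and a purifying system of its input $\tau$. If a state $\tau$ on $b$ systems has average marginal $\bar\tau$, then $I(\mathcal E^{\otimes b},\tau)\le b\,I(\mathcal E,\bar\tau)$.*

**Lemma 17** ([24]). *For every channel $\mathcal E$ and state $\sigma$ there is a channel $\mathcal R$ such that every pure state $\varphi$ in the support of $\sigma$ satisfies*
$$D(\varphi\|\sigma)-D(\mathcal E(\varphi)\|\mathcal E(\sigma))\ge-\log\langle\varphi|\mathcal R(\mathcal E(\varphi))|\varphi\rangle.$$

## Appendix B: Lemmas on Rank-One Measurements

**Lemma 18.** *If $\mathcal M$ is irreducible, then $G_\mu(\rho)\le\log|A|$, with equality only for $\rho=\pi_A$.*

*Proof.* Put $f(t)=t\log t$ and $Q=|A|\rho$. Then
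$$\log|A|-G_\mu(\rho)=\sum_x\mu_x\big[\langle\varphi_x|f(Q)|\varphi_x\rangle-f(\langle\varphi_x|Q|\varphi_x\rangle)\big].$$
By Jensen's inequality each term is non-negative, and it vanishes only if $|\varphi_x\rangle$ is an eigenvector of $\rho$. If all terms vanish, irreducibility forces all eigenvalues to coincide. ∎

**Lemma 19.** *Let $\mathcal M$ be rank-one, and put $f_{\mathcal C}(x)=D(\mathcal C(\varphi_x)\|\mathcal C(\pi_A))$. Every real function on $X$ has the form $\alpha f_{\mathcal C}+\beta$ for some channel $\mathcal C$, some $\alpha\ge0$, and some $\beta\in\mathbb R$.*

*Proof.* Flagged mixtures of channels show that these functions form a convex cone. If the cone is not all of $\mathbb R^X$, there is a vector $w\ne0$ with $\sum_xw_x=0$ and $\sum_xw_xf_{\mathcal C}(x)\ge0$ for all $\mathcal C$.

Precede $\mathcal C$ by a Haar-random unitary. The mean of $f_{\mathcal C}(x)$ then does not depend on $x$, so the last sum has mean zero. The sum is non-negative and continuous in the unitary, so it vanishes. Hence $\sum_xw_xf_{\mathcal C}(x)=0$ for every $\mathcal C$.

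Choose a traceless Hermitian operator $O$ such that the numbers $o_x=\langle\varphi_x|O|\varphi_x\rangle$ are distinct and nonzero. For small $t$, let $\mathcal C$ be the binary measurement with effect $(1+tO)/3$. Then $f_{\mathcal C}(x)$ is a constant multiple of $g(to_x)$, where
$$g(s)=(1+s)\ln(1+s)+(2-s)\ln(1-s/2).$$
For $j\ge2$ we have $g^{(j)}(0)=(j-2)!\,[(-1)^j+2^{1-j}]\ne0$. Expanding in $t$ gives $\sum_xw_xo_x^j=0$ for all $j\ge2$. This Vandermonde system forces $w=0$, a contradiction. ∎

**Lemma 20.** *If $\mathcal M$ and $\mathcal N$ are rank-one and $\mathcal M\to\mathcal N$ is lossless, then*
$$\frac{H(\nu)}{\log|B|}\ge\frac{H(\mu)}{\log|A|}.$$

*Proof.* Consider the state (6) for simulations attaining the lossless rate, and put $S_i=(\Lambda,W,X_{<i})$. By (7),
$$\sum_iI(X_i:R|S_i)\ge n\log|A|-o(n).\tag{17}$$
Let $\rho_i$ be the average input to the $i$th use of $\mathcal M$. By (6), the state of $X_iS_iR$ is $\sum_x|x\rangle\langle x|\otimes\Phi_i(M_x)$, where $\Phi_i$ is completely positive and $\operatorname{tr}\Phi_i(\cdot)=\operatorname{tr}[\rho_i\,\cdot\,]$.

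On the support of $\rho_i$, the map $\mathcal E_i=\Phi_i(\rho_i^{-1/2}\cdot\rho_i^{-1/2})$ is a channel. It sends the pure-state ensemble $\{\rho_i^{1/2}M_x\rho_i^{1/2}\}$ to $\{\Phi_i(M_x)\}$. Hence
$$I(X_i:S_i)+I(X_i:R|S_i)=I(X_i:S_iR)\le H(\rho_i)\le\log|A|.$$
By (17), for all but $o(n)$ indices $i$, both inequalities are tight up to a uniform $o(1)$, and $I(X_i:S_i)=o(1)$. For these indices $\rho_i\to\pi_A$, and so $H(X_i|S_i)=H(\mu)-o(1)$.

Apply Lemma 17 to $\mathcal E_i$ and $\rho_i$, and average over $x$. This gives a channel on $S_iR$ that outputs $\varphi_{X_i}$ with average fidelity $1-o(1)$. Replacing $R$ by $\psi_{Y^m}$ changes the state (6) by $o(1)$. After this replacement, the output density operator is a function of the classical variables $(S_i,Y^m)$.

The rays $\varphi_x$ are distinct, so these variables determine $X_i$ with error probability $o(1)$. Fano's inequality gives $H(X_i|S_iY^m)=o(1)$. Therefore
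$$mH(\nu)+o(n)\ge H(Y^m)\ge\sum_iI(X_i:Y^m|S_i)\ge nH(\mu)-o(n).$$
Dividing by $n$ proves the claim. ∎

## References

[1] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, *Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem*, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[2] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, *The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels*, IEEE Trans. Inf. Theory **60**, 2926 (2014).

[3] H. J. Groenewold, *A problem of information gain by quantal measurements*, Int. J. Theor. Phys. **4**, 327 (1971).

[4] A. Winter, *"Extrinsic" and "intrinsic" data in quantum measurements*, Commun. Math. Phys. **244**, 157 (2004).

[5] M. Berta, J. M. Renes, and M. M. Wilde, *Identifying the information gain of a quantum measurement*, IEEE Trans. Inf. Theory **60**, 7987 (2014), arXiv:1301.1594.

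[6] M. Dall'Arno, G. M. D'Ariano, and M. F. Sacchi, *Informational power of quantum measurements*, Phys. Rev. A **83**, 062304 (2011).

[7] O. Oreshkov, J. Calsamiglia, R. Muñoz-Tapia, and E. Bagan, *Optimal signal states for quantum detectors*, New J. Phys. **13**, 073032 (2011).

[8] A. S. Holevo, *Information capacity of a quantum observable*, Probl. Inf. Transm. **48**, 1 (2012).

[9] F. Buscemi, M. Keyl, G. M. D'Ariano, P. Perinotti, and R. F. Werner, *Clean positive operator valued measures*, J. Math. Phys. **46**, 082109 (2005).

[10] T. Guff, N. A. McMahon, Y. R. Sanders, and A. Gilchrist, *A resource theory of quantum measurements*, arXiv:1902.08490.

[11] M. Dall'Arno, G. M. D'Ariano, and M. F. Sacchi, *Purification of noisy quantum measurements*, Phys. Rev. A **82**, 042315 (2010).

[12] N. Linden and P. Skrzypczyk, *How to use arbitrary measuring devices to perform almost perfect measurements*, arXiv:2203.02593.

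[13] J. Byrne, N. Linden, and P. Skrzypczyk, *Reducing measurement error with adaptivity*, arXiv:2606.21283.

[14] *Asymptotic distillation of channels and measurements with quantum coherence*, arXiv:2612.44550.

[15] I. Delsol, O. Fawzi, L. Gao, and M. Rahaman, *Emulation capacity between idempotent channels*, arXiv:2511.16299.

[16] G. Kuperberg, *The capacity of hybrid quantum memory*, IEEE Trans. Inf. Theory **49**, 1465 (2003).

[17] T. S. Han, *Nonnegative entropy measures of multivariate symmetric correlations*, Inf. Control **36**, 133 (1978).

[18] P. Minero, S. H. Lim, and Y.-H. Kim, *A unified approach to hybrid coding*, IEEE Trans. Inf. Theory **61**, 1509 (2015).

[19] M. Gastpar, B. Rimoldi, and M. Vetterli, *To code, or not to code: lossy source-channel communication revisited*, IEEE Trans. Inf. Theory **49**, 1147 (2003).

[20] M. Koashi and N. Imoto, *Compressibility of quantum mixed-state signals*, Phys. Rev. Lett. **87**, 017902 (2001).

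[21] R. Alicki and M. Fannes, *Continuity of quantum conditional information*, J. Phys. A **37**, L55 (2004).

[22] J. Sánchez, *Entropic uncertainty and certainty relations for complementary observables*, Phys. Lett. A **173**, 233 (1993).

[23] C. Adami and N. J. Cerf, *von Neumann capacity of noisy quantum channels*, Phys. Rev. A **56**, 3470 (1997).

[24] M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, *Universal recovery maps and approximate sufficiency of quantum relative entropy*, Ann. Henri Poincaré **19**, 2955 (2018).
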